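# Polynomial-factor Inapproximability of Chance-constrained s-t Connected Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of finding a cheapest set of arcs that contains an $s$-$t$ path with probability at least $1-\epsilon$, when arc failures are described by an explicit list of scenarios. Song and Luedtke proved that this problem is NP-hard. We show that, for all fixed $\epsilon\in[0,1)$ and $\eta>0$, it is NP-hard to approximate within $|V|^{1/5-\eta}$ in directed graphs and within $|V|^{1/7-\eta}$ in undirected graphs, where $V$ is the node set. Assuming NP $\ne$ ZPP, the constants $1/5$ and $1/7$ can be raised to $1/4$ and $1/6$. The bounds hold for simple graphs with zero-one costs and equally likely scenarios, even if the algorithm need only achieve some fixed positive reliability. The reduction does not use the PCP theorem. We also determine, under the standing assumptions of Song and Luedtke and without requiring equal probabilities, exactly when their three classes of cut inequalities define facets.

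## 1 Introduction

We study how closely a polynomial-time algorithm can approach the cost of an optimal reliable network. The input is a graph $G=(V,A)$ with arc costs, two nodes $s$ and $t$, and a list of failure scenarios. A set of arcs is feasible if its surviving members connect $s$ to $t$ with probability at least $1-\epsilon$. Song and Luedtke [11, Theorem 1] proved that finding a cheapest feasible set is NP-hard, already for equally likely scenarios.

We strengthen their theorem from exact optimization to approximation within a fixed power of $|V|$. Unless P = NP, no exponent below $1/5$ is achievable in acyclic digraphs, and none below $1/7$ in undirected graphs. Unless NP = ZPP, the same holds with $1/4$ and $1/6$. Relaxing the chance constraint does not help. Even if a cheap network survives every scenario, it is hard to find one within these factors of its cost that survives one percent of them.

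A factor of $|A|$ is easy to achieve by adding arcs in order of cost until the set is feasible. So, if P $\ne$ NP, the best ratio for simple graphs is $|V|^{\Theta(1)}$.

The closest earlier work concerns $\epsilon=0$, the bulk-robust shortest path problem of Adjiashvili et al. [1]. They prove logarithmic hardness in undirected graphs. In directed graphs they exclude the factor $2^{\log^{1-\eta}|V|}$ unless NP has quasi-polynomial algorithms, matching the bound for directed Steiner forest [6]. Khodaverdian et al. [8] consider $k$ demands, each with its own available edges and terminal pair, and show that the trivial ratio $k$ is optimal for every fixed $k$.

For $\epsilon>0$, the reduction in [11] preserves costs and starts from what is now called Minimum $k$-Union. Polynomial lower bounds for that problem rest on an average-case conjecture [5]. We know of no earlier polynomial lower bound for the network problem under P $\ne$ NP. In contrast to our result, Xie and Ahmed [13] show that a large class of chance-constrained covering problems does admit constant-factor approximation once the risk tolerance is relaxed.

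Several ingredients of the proof have precedents. Umans [12] obtained polynomial gaps directly from dispersers, and Hair and Sahai [7] use tables of polynomial evaluations to obtain polynomial gaps for lattices. Following only the heavy prefixes of a string is familiar from Kushilevitz and Mansour [9]. Belgi and Nutov [4], and the concurrent papers they discuss, charge a path to its first error in order to bound coverage per unit cost for directed Steiner tree. Our quadratic test is of the kind used in [2]. The main steps here are to check each partial sum against two independent lists, and to use random shifts so that both checks can be made on arcs shared among scenarios.

We also return to the facet conditions of [11, Theorem 7], whose necessity was partly left open. We give exact conditions for general scenario probabilities. Theorem numbers from [11] refer to the preprint of August 9, 2012.

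**Outline.** In Section 2 we state the hardness theorem. We construct hash families in Section 2.1, describe the reduction in Section 2.2, and analyze it in Section 2.3. Section 3 treats facets, and Section 4 lists open questions.

## 2 Hardness of chance-constrained s-t connected network design

We use the notation of [11]. Scenario $k\in N$ has probability $p_k>0$ and available arcs $A_k\subseteq A$, and $G_k=(V,A_k)$. For $Q\subseteq A$, let $c(Q)$ be its cost and let $S^Q$ be the set of scenarios in which $Q\cap A_k$ contains an $s$-$t$ path. The problem is

$$\mathrm{OPT}=\min_{Q\subseteq A}\{c(Q)\mid \mathbb P(S^Q)\ge 1-\epsilon\}.\tag{1}$$

We also use the word "arc" for undirected edges. For $\theta>0$, consider the following promise problem.

> (GAP-$\theta$) Given a simple graph with costs in $\{0,1\}$, at most $|V|^3$ equally likely scenarios, and a positive integer $J$, distinguish between two cases.
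>
> "Yes": some $Q$ has $c(Q)\le J$ and $\mathbb P(S^Q)=1$.
>
> "No": every $Q$ has $c(Q)\ge |V|^\theta\, J\,\mathbb P(S^Q)$.

**Theorem 1.**

*(a) GAP-$\theta$ is NP-hard in acyclic digraphs for every $\theta<1/5$, and in undirected graphs for every $\theta<1/7$.*

*(b) The same holds for $\theta<1/4$ and $\theta<1/6$, respectively, under randomized reductions that always preserve "Yes" and preserve "No" with probability at least $1/2$.*

**Corollary 2.** *Fix $\epsilon\in[0,1)$ and $\kappa\in(0,1-\epsilon]$, and let the graph class and $\theta$ be as in Theorem 1(a). Unless P = NP, no polynomial-time algorithm finds, for every feasible instance of (1), a set $Q$ with $c(Q)\le|V|^\theta\,\mathrm{OPT}$ and $\mathbb P(S^Q)\ge\kappa$. Unless NP = ZPP, the same is true for $\theta$ as in Theorem 1(b).*

*Proof.* Choose $\theta'>\theta$ in the same range and consider an instance of GAP-$\theta'$. Instances of bounded size can be solved directly, so assume $|V|^{\theta'-\theta}\kappa>1$. If some $G_k$ has no $s$-$t$ path, answer "No". Otherwise run the algorithm. On a "Yes" instance its output has $c(Q)\le |V|^\theta J<|V|^{\theta'}J\,\mathbb P(S^Q)$, which is impossible on a "No" instance. This gives P = NP in case (a). In case (b) it gives NP $\subseteq$ coRP, and hence NP = ZPP. □

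The rest of this section proves Theorem 1.

### 2.1 Hash families with small buckets

Let $\Gamma=\mathbb F_3^d$, let $\mathbb F$ be a finite field of characteristic three, and let $L\ge3$ and $\lambda\ge1$ be integers. Given $P\subseteq\Gamma$ and a map $h:\Gamma\to\mathbb F$, call $v\in P$ *crowded* if more than $\lambda$ elements of $P$, counting $v$, are mapped to $h(v)$.

**Definition 3.** *A list $\mathcal H$ of $\mathbb F_3$-linear maps $\Gamma\to\mathbb F$ is $(L,\lambda)$-spreading if a uniformly chosen entry $h$ has the following properties.*

*(i) For every $P\subseteq\Gamma$ with $|P|\le L^2$, the expected number of crowded elements is at most $|P|/(2L)$.*

*(ii) For every $v\ne0$, we have $\mathbb P\{h(v)=0\}\le1/L$.*

Repeated entries of a list are treated as distinct objects.

**Proposition 4.** *Lists with $|\mathcal H|=|\mathbb F|^2$ and the following parameters can be constructed in time polynomial in $d$ and $L$.*

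*(a) Deterministically, an $(L,3)$-spreading list with $|\mathbb F|\le 6(d+1)L^{5/2}$.*

*(b) For any fixed integer $r\ge1$, a random list with $|\mathbb F|\le12dL^{2+1/r}$ that is $(L,3^{r-1})$-spreading with probability at least $1/2$.*

*Proof.* Suppose $\lambda=3^{r-1}$ and $v\in P$ is crowded. A subspace of dimension less than $r$ has at most $\lambda$ elements. So there are $v_1,\dots,v_r\in P$ such that the vectors $v_i-v$ are linearly independent and lie in $\ker h$. If any $r$ fixed independent vectors all lie in $\ker h$ with probability at most $\pi$, then for $|P|\le L^2$ a union bound gives

$$\mathbb P\{v\text{ is crowded}\}\le L^{2r}\pi.\tag{2}$$

(a) Let $|\mathbb F|$ be the least power of three that is at least $2(d+1)L^{5/2}$. Identify $v\in\Gamma$ with the polynomial of degree less than $d$ having coefficient vector $v$, and put

$$\Phi_v(X,Y)=X\,v(X)+Y^2\,v(Y).$$

The list consists of the maps $v\mapsto\Phi_v(x,y)$ for $(x,y)\in\mathbb F^2$. For $v\neq0$, the polynomial $\Phi_v$ is nonzero and has degree at most $d+1$. It therefore vanishes on at most a fraction $(d+1)/|\mathbb F|\le 1/L$ of the points, which proves (ii).

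We claim that $\Phi_v$ is irreducible over the algebraic closure of $\mathbb F$ when $v\ne0$. This is a case of Ehrenfeucht's criterion, and we include the argument. Let $e=\deg v$, give $X$ weight $e+2$ and $Y$ weight $e+1$, and put $D=(e+1)(e+2)$. The highest-weight part of $\Phi_v$ is a nonzero multiple of $X^{e+1}+Y^{e+2}$, of weight $D$. Two distinct monomials of equal weight have $X$-exponents differing by a nonzero multiple of $e+1$, so their weight is at least $D$. In a nontrivial factorization of $\Phi_v$, the highest-weight part of each factor would have weight below $D$, and so would be a single term. The product of two such terms is not a binomial. This proves the claim.

If $v$ and $v'$ are independent, then $\Phi_v$ and $\Phi_{v'}$ are not proportional, so they are coprime. By Bézout's theorem they have at most $(d+1)^2$ common zeros. With $r=2$, the bound (2) is at most $L^4(d+1)^2/|\mathbb F|^2\le1/(4L)$, which proves (i).

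(b) Let $|\mathbb F|$ be the least power of three that is at least $4dL^{2+1/r}$, and draw $|\mathbb F|^2$ linear maps independently and uniformly. For one such map, (2) holds with $\pi=|\mathbb F|^{-r}$. Thus, for a fixed nonempty $P$ with $|P|\le L^2$, the fraction of crowded elements has mean at most $1/(4L)$. The same bound holds for the indicator of $h(v)=0$, for a fixed $v\ne0$.

These variables lie in $[0,1]$. By the Chernoff bound, the average of any one of them over the list exceeds $1/(2L)$ with probability at most

$$\exp\big(-|\mathbb F|^2/(12L)\big)\le\exp(-4dL^2).$$

There are at most $2\cdot3^{dL^2}$ choices of $P$ or $v$, so a union bound completes the proof. □

We use spreading lists through the following bound on weighted tables of hash values.

**Lemma 5.** *Let $\mathcal H$ be $(L,\lambda)$-spreading and let $y:\mathcal H\times\mathbb F\to[0,1]$. Define*

$$\mu=\mathbb E_h\sum_{\xi\in\mathbb F}y(h,\xi),\qquad \rho(v)=\mathbb E_h\,y(h,h(v)),\qquad P=\{v\in\Gamma\mid\rho(v)\ge1/L\}.$$

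*If $2\lambda\mu<L$, then $\sum_{v\in P}\rho(v)\le2\lambda\mu$ and $|P|\le2\lambda\mu L$.*

*Proof.* Let $P'\subseteq P$ have at most $L^2$ elements. For a fixed $h$, the uncrowded elements of $P'$ contribute at most $\lambda\sum_\xi y(h,\xi)$ to $\sum_{v\in P'}y(h,h(v))$. Each crowded element contributes at most one. Taking expectations,

$$\sum_{v\in P'}\rho(v)\le\lambda\mu+\frac{|P'|}{2L}\le\lambda\mu+\frac12\sum_{v\in P'}\rho(v).$$

Hence $\sum_{v\in P'}\rho(v)\le2\lambda\mu$ and $|P'|\le2\lambda\mu L<L^2$. In particular $P$ has no subset of size exactly $L^2$, so we may take $P'=P$. □

### 2.2 A reduction based on hashed partial sums

We reduce from the following NP-complete problem [10].

> (1-in-3 SAT) Given $M\in\{0,1\}^{m\times\nu}$ with three ones in each row, is there $u\in\{0,1\}^\nu$ with $Mu=\mathbf 1$?

For binary $u$, the equation holds over the integers exactly when it holds over $\mathbb F_3$.

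We first restate the question in terms of subset sums of vectors $g_1,\dots,g_n\in\Gamma$. Fix an $(L,\lambda)$-spreading list $\mathcal H$ on $\Gamma$ with $|\mathcal H|=|\mathbb F|^2$. Each scenario will specify $h_1,h_2\in\mathcal H$ and a point $\omega$ in a finite set $\Omega$. These determine an $\mathbb F_3$-linear map $H$ from $\Gamma$ to a space $\Sigma$ of *states*, and a set of *accepting* states.

**Directed case.** Let $d=m$ and $n=\nu$, and let $g_i$ be the $i$th column of $M$. The instance is "Yes" exactly when $\mathbf1$ is a subset sum of the $g_i$. Let $\Omega$ be a singleton, and put

$$\Sigma=\mathbb F^2,\qquad H(v)=(h_1(v),h_2(v)).$$

The only accepting state is $H(\mathbf1)$.

**Undirected case.** An undirected path can move backward and so produce arbitrary linear combinations of the $g_i$. We therefore need a nonlinear acceptance test. Let $\Gamma$ consist of the vectors $v=(u,w)$ over $\mathbb F_3$ with coordinates $u_i$ for $1\le i\le\nu$ and $w_{ii'}$ for $1\le i<i'\le\nu$. Let $n=d=\nu+\binom\nu2$, and let $g_1,\dots,g_n$ be the unit vectors. Define

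$$\alpha_v=\sum_i u_iX^iY^{i^2},\qquad \gamma=\sum_{e=1}^mY^e,$$

$$\beta_v=\sum_{e=1}^m(Mu)_eY^e-\sum_iu_iX^{2i}Y^{2i^2}-2\sum_{i<i'}w_{ii'}X^{i+i'}Y^{i^2+i'^2}.$$

Both $\alpha_v$ and $\beta_v$ are linear in $v$. The polynomial $R_v=\alpha_v^2+\beta_v-\gamma$ equals

$$\sum_e\big((Mu)_e-1\big)Y^e+\sum_i(u_i^2-u_i)X^{2i}Y^{2i^2}+2\sum_{i<i'}(u_iu_{i'}-w_{ii'})X^{i+i'}Y^{i^2+i'^2}.$$

The displayed monomials are distinct, since $i+i'$ and $i^2+i'^2$ determine $\{i,i'\}$. So $R_v=0$ exactly when $u$ is a binary solution of $Mu=\mathbf1$ and $w_{ii'}=u_iu_{i'}$ for all $i<i'$. Such a $v$ is binary, and hence is a subset sum of the $g_i$.

The degree of $R_v$ is at most $\Delta=m+4\nu^2$. Let $\mathbb K$ be the smallest field of characteristic three with at least $\Delta L$ elements, and put

$$\Omega=\mathbb K^2,\qquad \Sigma=\mathbb F^2\times\mathbb K^2,\qquad H(v)=\big(h_1(v),h_2(v),\alpha_v(\omega),\beta_v(\omega)\big).$$

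A state $\sigma$ is accepting if $\sigma_3^2+\sigma_4=\gamma(\omega)$. Thus $H(v)$ is accepting exactly when $R_v(\omega)=0$. On a "No" instance every $R_v$ is nonzero, so

$$\mathbb P_\omega\{R_v(\omega)=0\}\le\Delta/|\mathbb K|\le1/L\qquad\text{for all }v\in\Gamma.\tag{3}$$

**The network.** The rest of the construction is common to both cases, except that orientations are dropped in the undirected case. Fix an injection $\iota:\mathcal H\to\Sigma$. For $j=1,2$, let $\Sigma_j=\{\sigma\in\Sigma\mid\sigma_j=0\}$.

(a) Besides $s$ and $t$, there are two layers of nodes $V_{ij}^-$ and $V_{ij}^+$ for each *level* $i=0,\dots,n$ and each *side* $j=1,2$. Every layer is a copy of $\Sigma$.

(b) For all $i$, $j$, $h\in\mathcal H$ and $\sigma\in\Sigma$, a *priced* arc $a_{ij}(h,\sigma)$ of cost one joins $\sigma\in V_{ij}^-$ to $\sigma+\iota(h)\in V_{ij}^+$.

(c) The *free* arcs, of cost zero, are all possible arcs from $s$ to $V_{01}^-$, from $V_{i1}^+$ to $V_{i2}^-$ for $i\ge0$, from $V_{i-1,2}^+$ to $V_{i1}^-$ for $i\ge1$, and from $V_{n2}^+$ to $t$.

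(d) The scenarios are the equally likely tuples

$$k=(h_1,h_2,\tau_1,\tau_2,\omega)\in\mathcal H^2\times\Sigma_1\times\Sigma_2\times\Omega.$$

In scenario $k$, the *link* $\Lambda(i,\sigma)$ is the three-arc path formed by $a_{i1}(h_1,\sigma+\tau_1)$, the arc $a_{i2}(h_2,\sigma+\tau_2)$, and the free arc between them. Different links are node-disjoint. The set $A_k$ consists of:

- all arcs of all links;
- the arc from $s$ to the start of $\Lambda(0,0)$;
- for $i\ge1$ and $\sigma\in\Sigma$, the *step-$i$ arcs*, from the end of $\Lambda(i-1,\sigma)$ to the starts of $\Lambda(i,\sigma)$ and $\Lambda(i,\sigma+H(g_i))$;
- for each accepting $\sigma$, the arc from the end of $\Lambda(n,\sigma)$ to $t$.

The graph is simple because $\iota$ is injective, and its directed version is acyclic. Since $|\Sigma|=|\mathbb F|^2|\Omega|$, we have

$$|V|=4(n+1)|\Sigma|+2,\qquad |N|=|\Sigma|^3\le|V|^3.\tag{4}$$

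If the sets $A_k$ must be distinct, add $\lceil\log_2|N|\rceil$ isolated arcs whose availability encodes $k$. This changes $|V|$ by at most a constant factor. Finally, put

$$J_0=|\mathcal H||\Sigma|/|\mathbb F|,\qquad J=2(n+1)J_0.$$

### 2.3 Analysis of the reduction

**Proposition 6.** *If the 1-in-3 SAT instance is "Yes", then some $Q$ has $c(Q)=J$ and $\mathbb P(S^Q)=1$.*

*Proof.* A solution gives partial sums $v_0=0,v_1,\dots,v_n$ with $v_i-v_{i-1}\in\{0,g_i\}$, such that $H(v_n)$ is accepting in every scenario. Let $Q$ contain all free arcs and every $a_{ij}(h,\sigma)$ with $\sigma_j=h(v_i)$. There are $J_0$ such priced arcs for each $(i,j)$, so $c(Q)=J$.

In any scenario, coordinate $j$ of $H(v_i)+\tau_j$ equals $h_j(v_i)$. Hence $Q$ contains every link $\Lambda(i,H(v_i))$, and available free arcs join these links into an $s$-$t$ path. □

This argument uses only linearity, so it remains valid if a random list fails to be spreading.

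**Proposition 7.** *If the 1-in-3 SAT instance is "No", then every $Q\subseteq A$ satisfies*

$$c(Q)\ge\frac{L}{54\lambda(n+1)}\,J\,\mathbb P(S^Q).$$

*Proof.* Put $\mu=c(Q)/J_0$. The claim is equivalent to $\mathbb P(S^Q)\le27\lambda\mu/L$, so we may assume $2\lambda\mu<L$.

*Tables.* Among the states $\sigma$ with $\sigma_j=\xi$, let $y_{ij}(h,\xi)$ be the fraction for which $a_{ij}(h,\sigma)\in Q$. Define $\mu_{ij}$ and $\rho_{ij}$ from $y_{ij}$ as in Lemma 5. The number of selected priced arcs at level $i$ and side $j$ is $\mu_{ij}J_0$, so $\sum_{i,j}\mu_{ij}=\mu$.

Call a pair $(i,v)\in\{0,\dots,n\}\times\Gamma$ *open* in a scenario if both priced arcs of $\Lambda(i,H(v))$ belong to $Q$. Given $h_1$, $h_2$ and $\omega$, the state $H(v)+\tau_j$ is uniform among those with $j$th coordinate $h_j(v)$, independently for $j=1,2$. The pair is therefore open with conditional probability $y_{i1}(h_1,h_1(v))\,y_{i2}(h_2,h_2(v))$. Averaging over the independent maps $h_1$ and $h_2$ gives

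$$\mathbb P\{(i,v)\text{ is open}\mid\omega\}=\rho_{i1}(v)\rho_{i2}(v).\tag{5}$$

Call $(i,v)$ *heavy* if $\rho_{ij}(v)\ge1/L$ for some $j$, and *light* otherwise. This depends on $Q$ but not on the scenario. By Lemma 5, applied to each $(i,j)$, there are at most $2\lambda\mu L$ heavy pairs in total.

*Lifting a path.* Call $(i,v)$ and $(i',v')$ *neighbors* if, for some $l\in\{1,\dots,n\}$, we have $i,i'\in\{l-1,l\}$ and $v'-v\in\mathbb F_3g_l$. A pair has at most 12 neighbors, since there are at most two choices of $l$, two of $i'$, and three of $v'$.

Consider a scenario $k\in S^Q$ and a simple $s$-$t$ path in $Q\cap A_k$. The inner nodes of a link have degree two in $G_k$, so the path uses each link entirely or not at all. Its first link is $\Lambda(0,0)$, and its last link has level $n$ and an accepting state. Between two consecutive links it uses only step-$l$ arcs, for a single $l$. The levels of these two links lie in $\{l-1,l\}$, and their states differ by $bH(g_l)$ for some $b\in\mathbb F_3$.

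Start from the vector $0$ and add $bg_l$ at each such transition. By linearity of $H$, this produces a sequence of open pairs in which consecutive pairs are neighbors. The sequence starts at $(0,0)$ and ends at some $(n,v)$ with $H(v)$ accepting. In the directed case the levels are visited in order and we can take every $b\in\{0,1\}$. Then $v$ is a subset sum, so $v\ne\mathbf1$.

Either the sequence has a first light pair or all its pairs are heavy. Hence one of the following three events occurs.

1. *The pair $(0,0)$ is light and open.* Since $\rho_{01}(0)\le\mu$, equation (5) bounds the probability by $\mu/L$.

2. *Some light neighbor of a heavy pair is open.* There are at most $24\lambda\mu L$ such pairs, and by (5) each is open with probability at most $L^{-2}$. The probability is at most $24\lambda\mu/L$.

3. *Some heavy pair $(n,v)$ is open and has $H(v)$ accepting, where $v\ne\mathbf1$ in the directed case.*

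It remains to bound the third event. In the directed case, acceptance means $h_1(v-\mathbf1)=h_2(v-\mathbf1)=0$. By Definition 3(ii), this has probability at most $L^{-2}$ for each $v\ne\mathbf 1$. Summing over the heavy pairs gives at most $2\lambda\mu/L$.

In the undirected case, acceptance of $H(v)$ depends only on $\omega$. By (3), (5) and Lemma 5, the probability is at most

$$\frac1L\sum_{v:\,(n,v)\text{ heavy}}\rho_{n1}(v)\rho_{n2}(v)\le\frac1L\sum_{j=1}^2\ \sum_{v:\,\rho_{nj}(v)\ge1/L}\rho_{nj}(v)\le\frac{2\lambda\mu}L.$$

The three bounds add up to $27\lambda\mu/L$. □

*Proof of Theorem 1.* Let $B=m+\nu$, where we may assume $B\ge4$. The numbers $n$, $d$ and $\Delta$ are polynomial in $B$, and $|\mathbb K|\le3\Delta L$. By (4) and Proposition 4, we have $|V|\le B^{O(1)}L^\varphi$, where $\varphi$ is given in Table 1.

| Hash list | Directed | Undirected |
|---|---|---|
| Proposition 4(a) | $5$ | $7$ |
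| Proposition 4(b) | $4+2/r$ | $6+2/r$ |

Table 1: The exponent $\varphi$ in the number of nodes.

In part (a) we have $\theta\varphi<1$. In part (b), fix $r$ large enough that the same holds. Now take $L=B^{K}$ for a constant integer $K$ so large that

$$\frac{L}{54\lambda(n+1)}\ge|V|^\theta.$$

The construction takes polynomial time, and Propositions 6 and 7 give the two cases of GAP-$\theta$. In part (b), only the "No" case requires the random list to be spreading. □

Song and Luedtke concentrate on instances with $|N|=O(|A|)$. We can enforce $|N|\le|A|$ by adding a separate complete bipartite graph on $O(|V|^{3/2})$ nodes, oriented from one side to the other in the directed case. Theorem 1 and Corollary 2 therefore hold in that regime too, with each threshold for $\theta$ multiplied by $2/3$.

## 3 Facets defined by cut inequalities

In this section the probabilities $p_k$ need not be equal. As in [11], we assume that $\epsilon<1$, that $p_k\le\epsilon$ for all $k$, and that every $G_k$ has an $s$-$t$ path. Let

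$$Y^\uparrow=\Big\{(x,z)\in\mathbb Z_+^A\times\{0,1\}^N\ \Big|\ \sum_kp_kz_k\ge1-\epsilon,\ \ \operatorname{supp}z\subseteq S^{\operatorname{supp}x}\Big\}.$$

Write $e^a$ and $e^k$ for the unit vectors of the variables $x_a$ and $z_k$. The set $Y^\uparrow$ contains the all-ones point, and still does after any $e^a$ is added or any $e^k$ is subtracted. Its convex hull is thus full-dimensional.

Consider a valid inequality

$$\sum_{a\in C}x_a+\sum_{k\in T}z_k+\sum_{k\in U}(1-z_k)\ge1,\tag{6}$$

where $C\subseteq A$ and $T,U\subseteq N$ are disjoint. This form includes the Benders inequalities ($T=\emptyset$, $|U|=1$), the partial cut inequalities ($U=\emptyset$), and the probabilistic $s$-$t$ cut inequalities ($T=U=\emptyset$) of [11].

Index the terms of (6) by $j\in C\cup T\cup U$, and define

$$(Q_j,O_j)=\begin{cases}((A\setminus C)\cup\{j\},\ U),&j\in C,\\ (A\setminus C,\ U\cup\{j\}),&j\in T,\\ (A\setminus C,\ U\setminus\{j\}),&j\in U,\end{cases}\qquad Z_j=O_j\cup\big(S^{Q_j}\setminus(T\cup U)\big).$$

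Call term $j$ *attainable* if $O_j\subseteq S^{Q_j}$ and $\mathbb P(Z_j)\ge1-\epsilon$. Call a scenario $k\notin T\cup U$ *loose* if some attainable $j$ has $k\in Z_j$ and $\mathbb P(Z_j)-p_k\ge1-\epsilon$. Both properties can be tested in polynomial time. The next result follows the pattern of the criterion of Balas and Ng [3] for set covering.

**Theorem 8.** *A valid inequality (6) defines a facet of $\operatorname{conv}(Y^\uparrow)$ if and only if every term is attainable and every scenario outside $T\cup U$ is loose.*

*Proof.* At a point $(x,z)\in Y^\uparrow$ where (6) is tight, exactly one term $j$ equals one and the others vanish. Then

$$\operatorname{supp}x\subseteq Q_j,\qquad O_j\subseteq\operatorname{supp}z\subseteq Z_j\cap S^{Q_j}.$$

So $j$ is attainable, and every scenario in $Z_j\setminus\operatorname{supp}z$ is loose. Let $W$ be the span of the vectors $e^a$ for $a\notin C$ and $e^k$ for loose $k$. The point then lies in $\chi^j+W$, where $\chi^j=(\mathbf1_{Q_j},\mathbf1_{Z_j})$.

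Conversely, if $j$ is attainable, then $\chi^j$ and the points $\chi^j+e^a$ with $a\notin C$ are tight points of $Y^\uparrow$. So is $\chi^j-e^k$ whenever $j$ witnesses that $k$ is loose. The points $\chi^j$ are affinely independent modulo $W$, because the terms of (6) are constant along $W$ and form distinct unit vectors at these points.

Hence the face is empty if no term is attainable, and otherwise has dimension

$$|A\setminus C|+\#\{\text{loose scenarios}\}+\#\{\text{attainable terms}\}-1.$$

This equals $|A|+|N|-1$ exactly under the stated conditions. □

Now suppose that the scenarios are equally likely, and put $q=\lfloor\epsilon|N|\rfloor$. For a nonempty $C\subseteq A$, let $F=N\setminus S^{A\setminus C}$, and let $\delta(a)=F\cap S^{Q_a}$ for $a\in C$.

**Corollary 9.**

*(a) Suppose $|F|\le q$, $T\subseteq N\setminus F$ and $|T|=q-|F|+1$. The partial cut inequality defines a facet if and only if every $\delta(a)$ is nonempty and those of size at least two cover $F$.*

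*(b) Suppose $|F|>q$. The probabilistic $s$-$t$ cut inequality defines a facet if and only if every $\delta(a)$ has size at least $|F|-q$ and those of larger size cover $F$.*

*Proof.* The chance constraint asks for at least $|N|-q$ scenarios. In (a), each term $k\in T$ is attainable with $|Z_k|=|N|-q$, so it makes no scenario loose. For $a\in C$, the set $Z_a=\delta(a)\cup(N\setminus(F\cup T))$ has size $|N|-q-1+|\delta(a)|$. In (b), $Z_a=\delta(a)\cup(N\setminus F)$.

In both cases, the stated conditions say that all terms are attainable and all scenarios in $F$ are loose. They also force $F\ne\emptyset$, so some $Z_a$ has more than $|N|-q$ elements. That set makes all scenarios outside $F\cup T$ loose. Now apply Theorem 8. □

Form the bipartite graph that joins each $a\in C$ to the scenarios in $\delta(a)$. The condition in (a) is equivalent to every component containing an arc $a$ with $|\delta(a)|\ge2$. For nonempty $C$, the sufficient condition of [11, Theorem 7(b)] is therefore also necessary.

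The corresponding condition in [11, Theorem 7(c)], as stated in the preprint, is not sufficient. Take the arcs $a_1=(s,1)$, $a_2=(s,2)$, $(1,t)$ and $(2,t)$, with four equally likely scenarios and $\epsilon=1/2$. Let $a_1$ be available in scenarios 1, 2 and 3, let $a_2$ be available in scenarios 3 and 4, and let the other arcs never fail. Then $C=\{a_1,a_2\}$ is a minimal probabilistic cut, the bipartite graph is connected, and $|\delta(a_1)|=|F|-q+1$. Yet every point of $Y^\uparrow$ with $x_{a_1}+x_{a_2}=1$ also satisfies $z_4=x_{a_2}$, so this face is not a facet. Corollary 9(b) gives the correct condition.

## 4 Concluding Remarks

We showed that, unless P = NP, chance-constrained $s$-$t$ connected network design with explicit scenarios cannot be approximated within a fixed power of the number of nodes. This holds in both directed and undirected graphs, and it persists when the required reliability is lowered to any positive constant.

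We do not know whether the exponents are optimal. A deterministic construction of the lists in Proposition 4(b) would give $1/4$ and $1/6$ under P $\ne$ NP alone.

The failures in our instances are strongly correlated, and the proof does not cover independent failures. Nor does it cover the fully connected problem of [11], which has a logarithmic approximation when $\epsilon=0$ [1]. It would be interesting to know whether that problem is NP-hard to approximate within a polynomial factor when $\epsilon>0$.

## References

[1] Adjiashvili, D., Stiller, S., Zenklusen, R.: Bulk-robust combinatorial optimization. Math. Program. **149**, 361–390 (2015)

[2] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)

[3] Balas, E., Ng, S.M.: On the set covering polytope: I. All the facets with coefficients in {0,1,2}. Math. Program. **43**, 57–69 (1989)

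[4] Belgi, A., Nutov, Z.: Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515 (2026)

[5] Chlamtáč, E., Dinitz, M., Makarychev, Y.: Minimizing the union: tight approximations for small set bipartite vertex expansion. In: SODA (2017)

[6] Dodis, Y., Khanna, S.: Designing networks with bounded pairwise distance. In: STOC, pp. 750–759 (1999)

[7] Hair, I.M., Sahai, A.: Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529 (2026)

[8] Khodaverdian, A., Weitz, B., Wu, J., Yosef, N.: Steiner network problems on temporal graphs. arXiv:1609.04918 (2016)

[9] Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM J. Comput. **22**, 1331–1348 (1993)

[10] Schaefer, T.J.: The complexity of satisfiability problems. In: STOC, pp. 216–226 (1978)

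[11] Song, Y., Luedtke, J.R.: Branch-and-cut approaches for chance-constrained formulations of reliable network design problems. Math. Program. Comput. **5**, 397–432 (2013). Preprint of August 9, 2012

[12] Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: FOCS (1999)

[13] Xie, W., Ahmed, S.: Bicriteria approximation of chance-constrained covering problems. Oper. Res. **68**, 516–533 (2020)
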